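\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks[4]

\begin{document}

\title[Optimal testing for a generalized Pareto copula process]{Optimal Tests and Optimal Designs for a $\delta$-Neighborhood of a generalized Pareto Copula Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

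\begin{abstract}
The functional extreme value condition requires a copula process to be tail
equivalent to a generalized Pareto copula process (GPCP) along every
threshold function. We determine, up to constant factors, the smallest
departure from a $\delta$-neighborhood of a GPCP that can be detected from
H\"older continuous paths with unknown margins, each observed at $m$ points.
The result covers every $m$ and every design. With $k$ exceedances of
$\alpha$-H\"older paths on $[0,1]^p$, $\alpha<p$, complete observation gives
the rate $k^{-\alpha/(\alpha+p)}$ instead of $k^{-1/2}$. A grid common to all
paths adds the error $m^{-\alpha/p}$. A random grid reduces this error, down
to $m^{-2\alpha/p}$ in large samples, and no sequential design does better.
The optimal test is a rank test built on a polynomial of the sojourn time. It
treats a whole range of thresholds simultaneously, with no loss in the rate.
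\end{abstract}

\maketitle

\section{Introduction}

Let $\bfX=(X_t)_{t\in T}$ be a stochastic process on $T=[0,1]^p$ with
continuous marginal distribution functions (df) $F_t$. Suppose that its
\emph{copula process} $\bfU=(F_t(X_t))_{t\in T}$ has continuous paths. For
$c>0$ and a bounded function $f$ on $T$ put
\[
\ell_c(f):=c^{-1}P\bigl(U_t>1-cf(t)\text{ for some }t\in T\bigr).
\]
The functional extreme value condition of \citet{afh13} asks that
$\ell_c(f)$, $f\ge0$, converge as $c\downarrow0$ to a \emph{$D$-norm}
\[
\norm f_D=E\Bigl(\sup_{t\in T}\abs{f(t)}Z_t\Bigr).
\]
Here the \emph{generator} $\bfZ$ is a continuous nonnegative process with
$E(Z_t)=1$ and $E(\sup_tZ_t)<\infty$. We say that $\bfU$ is in the
\emph{$\delta$-neighborhood} of a \emph{generalized Pareto copula process}
(GPCP), with constants $K\ge0$ and $\delta>0$, if some $D$-norm satisfies
\begin{equation*}
\sup_{0\le f\le1}\bigl|\ell_c(f)-\norm f_D\bigr|\le Kc^\delta,\qquad 0<c\le1/2.
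\tag{$\delta$-n}\label{null}
\end{equation*}
For $K=0$ the process is itself a GPCP.

\citet{af13} proposed a $\chi^2$-test of this hypothesis, both for complete
paths and for paths observed on a grid. Their statistic counts the paths with
a positive sojourn time above a few constant thresholds. It therefore examines
$\ell_c(f)$ for constant $f$ only, whereas the hypothesis concerns all $f$. The
full departure from the generalized Pareto model at the threshold $c$ is
\[
\Delta_c(\bfU):=\inf_{\norm\cdot_D}\ \sup_{0\le f\le1}\bigl|\ell_c(f)-\norm f_D\bigr|,
\]
where the infimum runs over all $D$-norms. This paper answers two questions.
How large must $\Delta_c(\bfU)$ be for some test to detect it? Where should
the paths be observed, if only $m$ points per path are allowed?

In two dimensions a test in all directions is due to \citet{edl06}.
\citet{af12} derived optimal tests within parametric families of
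$\delta$-neighborhoods of a generalized Pareto process. \citet{ddt18} studied
estimation from processes sampled on a common grid. \citet{es21} proved
asymptotic normality of empirical tail copulas uniformly over sets of sites of
bounded size, and \citet{bcev26} linearized empirical tail dependence
functions in growing dimension. These results do not give the separation rate
over all threshold functions, and they do not compare designs.

Write $[f]_\alpha:=\sup_{s\ne t}\abs{f(s)-f(t)}/\abs{s-t}^\alpha$, with
$\abs\cdot$ the maximum-norm on $\R^p$. We consider copula processes whose
extreme parts are $\alpha$-H\"older continuous, see condition \eqref{smooth}
below, where
\[
0<\alpha\le1,\qquad q:=p/\alpha>1.
\]
Given are $n$ independent copies of $\bfX$, so that $k:=nc$ exceedances are
expected at each site. Put
\begin{equation}\label{rate}
\psi(k,m):=k^{-1/(1+q)}+(m\Lambda)^{-1/q},\qquad
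\Lambda:=\min\Bigl\{m,\ \log\Bigl(e+\frac{k}{m^{1+1/q}}\Bigr)\Bigr\}.
\end{equation}
Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, is that
\emph{the smallest detectable value of $\Delta_c(\bfU)$ has the exact order}
\[
Kc^\delta+\psi(nc,m).
\]
The upper bound is attained by one rank test, simultaneously for all $k$
between a power of $\log n$ and $n/10$. The lower bound holds even if the
margins and the threshold are known and the sites are chosen sequentially.
Thus unknown margins do not affect the rate. Neither does the choice of the
threshold, which was the main difficulty in the simulations of \citet{af13}.

Formula \eqref{rate} contains three main regimes. For any fixed
$\vartheta<p/(\alpha+p)$,
\[
\psi(k,m)\asymp
\begin{cases}
m^{-2\alpha/p},& m\le\log k,\\
(m\log k)^{-\alpha/p},&\log k\le m\le k^{\vartheta},\\
k^{-\alpha/(\alpha+p)},& m\ge k^{p/(\alpha+p)}.
\end{cases}
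\]
For instance, completely observed Lipschitz fields in the plane give a cube
root rate. If all paths are observed on the same grid, then the exact order is
\eqref{rate} with $\Lambda$ replaced by $1$. In the first two regimes the
optimal test therefore detects departures that are much smaller than the error
$m^{-\alpha/p}$ with which a single path can be reconstructed.

Several tools come from other fields. The quadratic gain from Chebyshev
polynomials is the principle of approximate inclusion-exclusion \citep{ln90}.
The exponent $2\alpha/p$ is also known from the maximization of a H\"older
function by a quantum algorithm \citep{nov01}. A logarithmic gain of the above
kind occurs in the estimation of unseen species \citep{osw16,wy19}. The
exponent $\alpha/(\alpha+p)$ is familiar from empirical measures of sets with
H\"older boundary \citep{dud82}. Our lower bound combines moment matching
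\citep{lns99} with the second moment method for planted signs, as used for
block models by \citet{mns15}.

Section \ref{sec:example} constructs copula processes that are hard to tell
from a GPCP. Section \ref{sec:smooth} introduces the smoothness condition, and
Section \ref{sec:poly} provides the polynomial of the sojourn time. The test is
derived in Section \ref{sec:test}, and Section \ref{sec:lower} shows that it is
optimal. Throughout, $C\ge1$ is a generic constant that depends only on $p$,
$\alpha$ and $\delta$, and rv stands for random variable.

\section{A copula process that imitates a GPCP}\label{sec:example}

We start from a GPCP and change the shape of the paths within a thin strip of
levels. Divide $T$ into $w^p$ open cubes of side $1/w$, disregarding their
boundaries. For a collection $\Xi$ of these cubes put
\[
W_t:=\frac12\operatorname{dist}\Bigl(t,\R^p\setminus\bigcup\Xi\Bigr)^\alpha,\qquad t\in T.
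\]
Then $[W]_\alpha\le1/2$, and $W$ has a bump of height
$b:=(2w)^{-\alpha}/2\le1/2$ on each cube of $\Xi$.

Let $\pi,\pi'$ be two distributions of $\Xi$ such that each single cube has the
same probability of belonging to $\Xi$ under both. Denote by $\norm{\pi'-\pi}$
the largest difference between their probabilities of an event. Fix
$c\le1/2$, put $v:=b-\log c$, and let $\xi$ be a standard exponential rv. Given
$\xi$, draw $\Xi$ from $\pi'$ if $v<\xi<v+b$, and from $\pi$ otherwise.

\begin{lemma}\label{lem:embed}
The process $X_t:=\xi+W_t$ and its copula process $\bfU$ have the following
properties.
\begin{enumerate}
\item[(i)] The margins of $\bfX$ are continuous and do not depend on $\pi'$,
and $[\log(1-\bfU)]_\alpha\le1$.
\item[(ii)] If $5\norm{\pi'-\pi}\le K(c/5)^\delta$, then $\bfU$ satisfies
\eqref{null}. In particular $\bfU$ is a GPCP if $\pi'=\pi$.
\item[(iii)] For every nonempty collection $\Sigma$ of cubes,
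\[
\Delta_c(\bfU)\ge\frac b6\,\bigl|\pi'(\Xi\cap\Sigma=\emptyset)-\pi(\Xi\cap\Sigma=\emptyset)\bigr|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The value $W_t$ depends only on whether the cube containing $t$ belongs to
$\Xi$. It is therefore independent of $\xi$, and
\[
1-F_t(x)=E_\pi\bigl(\min\set{1,e^{W_t-x}}\bigr).
\]
The logarithm of this expression is Lipschitz in $x$ with constant $1$, and
$\alpha$-H\"older in $t$ with constant $1/2$. This gives (i).

Put $z_t:=E_\pi(e^{W_t})\in[1,e^b]$ and $Z_t:=e^{W_t}/z_t\le e^b$. Under $\pi$
the process $\bfZ$ generates a $D$-norm $\norm\cdot_D$. We have
$1-F_t(x)=z_te^{-x}$ for $x\ge b$, and $e^{-b}>1/2$. Hence, for $c'\le1/2$ and
$0\le f\le1$, the inequality $U_t>1-c'f(t)$ is equivalent to
$e^{-\xi}<c'f(t)Z_t$. Since $c'fZ<1$, it follows that
\begin{equation}\label{difference}
\ell_{c'}(f)-\norm f_D=\frac1{c'}\int_v^{v+b}e^{-x}\,
(\pi'-\pi)\Bigl(e^{-x}<c'\sup_tf(t)Z_t\Bigr)\,dx .
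\end{equation}
The right side vanishes if $c'\le c/5\le ce^{-3b}$. Otherwise its modulus is
at most $5\norm{\pi'-\pi}$. This proves (ii).

Let $f(t):=z_te^{-b}$ at the centers of the cubes in $\Sigma$, and $f(t):=0$
elsewhere. Then $\sup_tf(t)Z_t$ equals $1$ if $\Xi$ meets $\Sigma$, and
$e^{-b}$ if not. For $c'=c$, the event in \eqref{difference} is certain. With
$e^{-b}f$ in place of $f$ it becomes $\set{\Xi\cap\Sigma\ne\emptyset}$. Thus
\[
\bigl|\ell_c(e^{-b}f)-e^{-b}\ell_c(f)\bigr|
=e^{-b}(1-e^{-b})\,\bigl|(\pi'-\pi)(\Xi\cap\Sigma=\emptyset)\bigr|.
\]
The left side is at most $2\Delta_c(\bfU)$, because every $D$-norm is
homogeneous. As $e^{-b}(1-e^{-b})\ge b/3$, assertion (iii) follows.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $M,R\in\N$ and $0<s\le1$ satisfy $Ms\ge12R^2$. Then there are probability
measures $\nu_+,\nu_-$ on $[0,s]$ with equal moments up to order $R$ and
\[
\int(1-x)^M\,(\nu_+-\nu_-)(dx)\ge\frac12 .
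\]
\end{lemma}

\begin{proof}
Suppose that a polynomial $h$ of degree at most $R$ is within $1/4$ of
$(1-x)^M$ on $[0,s]$. Then $\abs{h-1/2}\le3/4$ there, and Markov's inequality
for polynomials gives $\abs{h'}\le3R^2/(2s)\le M/8$. But
$h(0)-h(1/M)\ge1/2-e^{-1}>1/8$, a contradiction. By the Hahn--Banach and Riesz
theorems there is a signed measure on $[0,s]$ of total variation $1$ that
annihilates all polynomials of degree at most $R$ and integrates $(1-x)^M$ to
at least $1/4$. Its positive and negative parts both have mass $1/2$. Multiply
them by $2$.
\end{proof}

\begin{exam}[Planted signs]\label{ex:planted}\upshape
Take $M,R,s,\nu_\pm$ as in Lemma \ref{lem:moments}, and $w^p\ge5M$. Choose $4M$
cubes, called \emph{tags}, and label them $(i,\eps)$ with $1\le i\le2M$,
$\eps=\pm1$. Choose $M$ further cubes, called the \emph{block}.

Let $i_1\in\set{1,\dots,M}$, $i_2\in\set{M+1,\dots,2M}$ and the signs
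$\eps_1,\eps_2,\zeta$ be independent and uniform. Draw $x$ from $\nu_\zeta$.
Let $\Xi$ consist of the two tags $(i_1,\eps_1)$, $(i_2,\eps_2)$, and of each
cube of the block independently with probability $x$. This defines $\pi$. For
$\sigma\in\set{-1,1}^{2M}$ define $\pi_\sigma$ in the same way, except that
\[
\zeta:=\eps_1\eps_2\sigma_{i_1}\sigma_{i_2}.
\]
This sign is still uniform, so single cubes have the same probabilities under
$\pi$ and $\pi_\sigma$. Denote by $\bfU^0$ and $\bfU^\sigma$ the copula processes
of Lemma \ref{lem:embed} with $\pi'=\pi$ and $\pi'=\pi_\sigma$.

Let $\Sigma$ consist of the block and of all tags $(i,\sigma_i)$. The set $\Xi$
avoids the tags in $\Sigma$ with probability $1/4$. On this event $\zeta=1$
under $\pi_\sigma$, while $\zeta$ is uniform under $\pi$. Consequently
\[
(\pi_\sigma-\pi)(\Xi\cap\Sigma=\emptyset)=\frac18\int(1-x)^M\,(\nu_+-\nu_-)(dx)\ge\frac1{16}.
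\]
So $\bfU^0$ is a GPCP, whereas
\begin{equation}\label{separation}
\Delta_c(\bfU^\sigma)\ge b/96\qquad\text{for every }\sigma.
\end{equation}
\end{exam}

\section{H\"older continuous copula processes}\label{sec:smooth}

We measure the smoothness of a path on the scale of its exceedance. For a
constant $L\ge2$ we require
\begin{equation*}
P\Bigl(\Bigl[\min\Bigl\{\frac{1-\bfU}c,1\Bigr\}\Bigr]_\alpha>L\Bigr)\le\frac1n,\qquad0<c\le1/2.
\tag{H}\label{smooth}
\end{equation*}
This holds for all $n$ if $[\log(1-\bfU)]_\alpha\le L$, that is, if the process
is H\"older continuous with constant $L$ after transformation to exponential
margins. In particular it holds for the processes in Section
\ref{sec:example}.

From now on $A$ denotes a generic constant of the form $L^C$. Our bounds are
thus polynomial in $L$, and $L$ may grow with $n$.

\begin{exam}[Brown--Resnick process]\upshape
Let $Z_t=\exp(G_t-\operatorname{Var}(G_t)/2)$, where $\bm G$ is a centered
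Gaussian process with $\alpha$-H\"older paths. Put
$U_t:=\exp(-\min_i\tau_i/Z_t^{(i)})$, where the $\tau_i$ form a standard Poisson
process and the $\bfZ^{(i)}$ are independent copies of $\bfZ$. Then
\[
c\,\ell_c(f)=1-\exp\bigl(-\norm{\log(1-cf)}_D\bigr),
\]
which gives \eqref{null} with $\delta=1$.

For $c\le1/2$, only indices with $\tau_i<2c\sup_tZ^{(i)}_t$ affect
$\min\set{(1-\bfU)/c,1}$. Moreover, the function
$x\mapsto\min\set{(1-\exp(-\tau e^{-x}))/c,1}$ is Lipschitz with constant $1$.
The probability in \eqref{smooth} is therefore at most
\[
2c\,E\Bigl(\sup_tZ_t\,1_{\set{[\log\bfZ]_\alpha>L}}\Bigr).
\]
By the Cauchy--Schwarz inequality and Fernique's theorem, \eqref{smooth} holds
with $L$ of order $\sqrt{\log n}$. Theorem \ref{thm:upper} thus covers these
processes, at the cost of a power of $\log n$.
\end{exam}

Fix $c\le1/10$ with $k=nc\ge1$. Put $\bfY:=(1-\bfU)/c$ and
\[
\ell(f):=\ell_c(f)=c^{-1}P(Y_t<f(t)\text{ for some }t).
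\]
This functional is nondecreasing and depends only on the positive part $f^+$.
Call a path \emph{regular} if $[\min\set{\bfY,5}]_\alpha\le5L$. Under
\eqref{smooth} the other paths have probability at most $1/n=c/k$. Put
\[
\cH_j:=\set{f:T\to[0,j]:\ [f]_\alpha\le5L},\qquad1\le j\le4.
\]
By the Kolmogorov--Tikhomirov bound \citep[Theorem 2.7.1]{vw96}, the class
$\cH_j$ contains an $\eps$-net for $\norm\cdot_\infty$ with at most
$\exp(A\eps^{-q})$ elements, for every $\eps>0$.

\begin{lemma}\label{lem:envelope}
Suppose \eqref{smooth}. Then $\ell(1)\le A$ and $\Delta_c(\bfU)\le A$. For
$0\le f\le1$, the function
\[
f^*(t):=\sup_{s\in T}\bigl(f(s)-5L\abs{s-t}^\alpha\bigr)
\]
belongs to $\cH_1$ and satisfies $0\le\ell(f^*)-\ell(f)\le1/k$.
\end{lemma}

\begin{proof}
A regular path with $\inf_tY_t<1$ satisfies $Y_t<2$ on a set of volume at least
$(5L)^{-q}$. The expected volume of $\set{t:Y_t<2}$ is $2c$. Hence
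$\ell(1)\le2(5L)^q+1/k$. Comparison with the $D$-norm $\norm\cdot_\infty$ now
bounds $\Delta_c(\bfU)$.

We have $f\le f^*\le1$ and $[f^*]_\alpha\le5L$. If a regular path satisfies
$Y_t<f^*(t)$, then for some $s$
\[
\min\set{Y_s,5}\le Y_t+5L\abs{s-t}^\alpha<f(s),
\]
and so $Y_s<f(s)$.
\end{proof}

\section{A polynomial of the sojourn time}\label{sec:poly}

Let $s$ be the sojourn time of a path above a threshold function, measured as
a fraction of the sites. The number $N$ of exceedances among $m$ random sites
is binomial $B(m,s)$. The indicator of $\set{N>0}$ misses most paths whose
sojourn time is small compared with $1/m$. The next lemma replaces this
indicator by a function of $N$ whose \emph{expectation} resolves sojourn times
of order $1/(mr)$. The price is a factor exponential in $r$ in the size of the
function.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0\ge1$ with the following property. For
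integers $1\le r\le m/4$ there is a function $g$ on $\set{0,\dots,m}$, constant
on $\set{2r,\dots,m}$, with $g(0)=0$ and $\abs g\le C_0^r$, such that
\[
Q(s):=\sum_{j=0}^mg(j)\binom mjs^j(1-s)^{m-j}
\]
increases from $Q(0)=0$ to $Q(1)=1$ and satisfies
\[
1-Q(s)\le\frac{C_0}{mrs},\qquad0<s\le1.
\]
\end{lemma}

\begin{proof}
Let $P_r$ be the Chebyshev polynomial, $P_r(\cos\theta)=\cos r\theta$. Consider
the Jackson kernel
\[
J(y):=\Bigl(\frac{1-P_r(1-2y)}{2r^2y}\Bigr)^2=\sum_{j=0}^{2r-2}J_jy^j,\qquad
J(\sin^2\theta)=\Bigl(\frac{\sin r\theta}{r\sin\theta}\Bigr)^4.
\]
The second formula shows that $J\ge(2/\pi)^4$ on $[0,r^{-2}]$ and that
$J(y)\le(r^2y)^{-2}$ on $(0,1]$. For $y\ge1$ we have
$\abs{P_r(1-2y)}\le(4y)^r\le(1+y)^{2r}$. Therefore
$J(y)\le(1+y)^{4r}(r^2y)^{-2}$ for all $y>0$. Since $4r\le m$, Bernoulli's
inequality yields
\begin{equation}\label{kernel}
J\Bigl(\frac{mz}{4r}\Bigr)(1+z)^{-m-1}\le\frac{16}{(mrz)^2},\qquad z>0.
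\end{equation}
Let $I$ be the integral of the left side over $(0,\infty)$. The range
$z\le4/(mr)$ alone gives $I\ge4(2/\pi)^4e^{-5}/(mr)$.

Define the polynomial $Q$ by $Q(0)=0$ and
\begin{align*}
Q'(s)&:=\frac1I(1-s)^{m-1}J\Bigl(\frac{ms}{4r(1-s)}\Bigr)\\
&\hphantom{:}=\frac1I\sum_{j=0}^{2r-2}J_j\Bigl(\frac m{4r}\Bigr)^js^j(1-s)^{m-1-j}.
\end{align*}
Then $Q'\ge0$ on $[0,1]$. The substitution $z=s/(1-s)$ shows that $Q(1)=1$ and,
by \eqref{kernel}, that $1-Q(s)\le16/(Im^2r^2s)$. This is the asserted bound.

Differentiating the Bernstein form of $Q$ and comparing coefficients gives
$g(0)=0$ and
\[
g(j+1)-g(j)=\frac{J_j}{mI}\,\Bigl(\frac m{4r}\Bigr)^j\binom{m-1}j^{-1},
\]
with $J_j:=0$ for $j>2r-2$. For $1\le j\le2r-2$ we have
$\binom{m-1}j\ge((m-1)/j)^j\ge(m/(4r))^j$. All zeros of $J$ lie in $(0,1]$, so
its coefficients alternate in sign, and
$\sum_j\abs{J_j}=J(-1)\le P_r(3)^2\le36^r$. Hence
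$\abs g\le36^r/(mI)\le C_0^r$.
\end{proof}

\section{A rank test on a random grid}\label{sec:test}

\subsection{The design and the test}

We may assume $m\le n$, since $\psi(k,n)\le2k^{-1/(1+q)}$ for $k\le n$. Let $G$
be the grid of the centers of the $w^p$ cubes of side $1/w$, where now
$w:=\lceil(m\log n)^{1/p}\rceil$. Each path is observed at $m$ sites. All sites
are drawn uniformly from $G$, independently of each other and of the paths.

The first $\lfloor n/2\rfloor$ paths form the \emph{reference sample}. Put
$\beta:=(q-1)/(q+1)$ and consider the thresholds
\[
\mathcal C_n:=\set{k/n:\ k\in\N,\ (\log n)^{4/\beta}\le k\le n/10}.
\]
Fix $c=k/n\in\mathcal C_n$ and put
\[
a:=Kc^\delta+\psi(k,m).
\]
Thresholds with $a>a_0$ are skipped. Here $a_0=1/A<1/9$ is specified in the
proof of Lemma \ref{lem:bias}. If any threshold remains, then $m\ge4$.

Take $g$ and $Q$ from Lemma \ref{lem:poly} with
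$r:=\max\set{1,\lfloor\gamma\Lambda\rfloor}$. The constant
$\gamma=\gamma(q)\in(0,1/4]$ is chosen so small that $\Gamma:=(2C_0)^r$
satisfies $\Gamma^2\le Ce^{\beta\Lambda/2}$. The definitions of $a$ and
$\Lambda$ give
\[
ka^{1+q}\ge\max\set{1,\,km^{-1-1/q}\Lambda^{-2}}\ge e^{\Lambda/2}/C,\qquad
ka^2\ge k^\beta\ge\log^4n.
\]
Since $e^\Lambda\le e+k$, we obtain
\begin{equation}\label{budget}
\Gamma^2\le Cka^{1+q},\qquad\Gamma^2\log^2n\le Cka^2,\qquad
a^{-q}\le C\min\set{mr,\abs G}.
\end{equation}

Consider a path $\bfX$ outside the reference sample and a site $t\in G$. Among
the reference paths observed at $t$, let $c\hat Y_t$ be the fraction whose value
at $t$ is at least $X_t$. Put $\hat Y_t:=0$ if no reference path is observed at
$t$. Let $N(f)$ be the number of the $m$ sites of $\bfX$, with multiplicity, at
which $\hat Y_t<f(t)$. With
\[
g_0(j):=1-2^{-j},\qquad g_1(j):=g(j),
\]
let $\hat\mu_i(f)$ be the average of $c^{-1}g_i(N(f))$ over the paths outside
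the reference sample, $i=0,1$.

Choose $a$-nets $\cN_j\subset\cH_j$ with at most $\exp(Aa^{-q})$ elements. For
$0\le f\le1$ let $f^\circ\in\cN_1$ be within distance $a$ of $f^*$. Our
statistics are
\begin{align*}
\hat\Delta_c&:=\inf_{\norm\cdot_D}\ \sup_{0\le f\le1}\bigl|\hat\mu_1(f^\circ)-\norm f_D\bigr|,\\
\hat\omega_i&:=a^{-1}\max_{f\in\cN_{3-i}}\bigl(\hat\mu_i(f+2a)-\hat\mu_i(f-a)\bigr),\qquad i=0,1.
\end{align*}
The first one estimates $\Delta_c(\bfU)$. This estimate may fail if too many
paths barely touch a threshold function. The other two statistics detect that
situation, which cannot occur under \eqref{null}. \emph{The test rejects if
\[
\max\bigl\{\hat\Delta_c/a,\ \hat\omega_0,\ \hat\omega_1\bigr\}>A_1
\]
for at least one threshold that is not skipped.}

\begin{theorem}\label{thm:upper}
There are constants $A_1,A_2$ of the form $L^C$ and a number $n_0(p,\alpha)$
such that the following holds for $n\ge n_0$, $m\in\N$ and $K\ge0$. Let $\bfX$
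have arbitrary continuous margins, and let its copula process satisfy
\eqref{smooth}.
\begin{enumerate}
\item[(i)] If $\bfU$ satisfies \eqref{null}, then the test rejects with
probability at most $1/n$.
\item[(ii)] If $\Delta_c(\bfU)\ge A_2\bigl(Kc^\delta+\psi(nc,m)\bigr)$ for at
least one $c\in\mathcal C_n$, then the test rejects with probability at least
$1-1/n$.
\end{enumerate}
If all paths are observed on the common grid $G$ with
$w=\lfloor m^{1/p}\rfloor$, then the same holds with $\Lambda$ replaced by $1$.
\end{theorem}

\subsection{Analysis of the test}

We fix a threshold that is not skipped and assume \eqref{smooth}. For a given
path, let $S(f)$ and $\hat S(f)$ be the fractions of the sites $t\in G$ with
$Y_t<f(t)$ and with $\hat Y_t<f(t)$, respectively. The first auxiliary result
deals with the unknown margins.

\begin{lemma}\label{lem:ranks}
For $n\ge n_0$, with probability at least $1-n^{-3}$ the reference sample is
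such that almost every further path satisfies
\begin{equation}\label{sandwich}
S(f-a)\le\hat S(f)\le S(f+a)\qquad\text{for all }f\le4.
\end{equation}
\end{lemma}

\begin{proof}
A path is observed at a given $t\in G$ with probability at least
$\min\set{1,m/\abs G}/2\ge1/(C\log n)$. By Chernoff's bound, the number of
reference paths observed at $t$ is at least $n/(C\log n)$, except with
probability $\exp(-n/(C\log n))$. Given the sites, their values $1-U_t$ are
independent and uniform. If $\varphi_t$ is the empirical df of these values,
then $c\hat Y_t=\varphi_t(cY_t)$ almost surely.

Given that many reference values, Bernstein's inequality yields for
$0\le u\le6c$
\[
P\bigl(\abs{\varphi_t(u)-u}>ca/2\bigr)\le2\exp\Bigl(-\frac{ka^2}{C\log n}\Bigr)
\le2\exp\Bigl(-\frac{\log^3n}C\Bigr).
\]
Apply this to all $t\in G$ and to all multiples $u$ of $ca/2$ in $[0,6c]$. The
number of these pairs is polynomial in $n$. By monotonicity we obtain, with the
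asserted probability, $\abs{\varphi_t(u)-u}\le ca$ for all $t\in G$ and
$0\le u\le5c$. For $y\le4$ it follows that $Y_t<y-a$ implies $\hat Y_t<y$, and
that $\hat Y_t<y$ implies $Y_t<y+a$.
\end{proof}

From now on we condition on such a reference sample. Given a path, $N(f)$ is
$B(m,\hat S(f))$-distributed. The expectations of $\hat\mu_0(f)$ and
$\hat\mu_1(f)$ are therefore
\[
\mu_0(f)=c^{-1}E\bigl(1-(1-\hat S(f)/2)^m\bigr),\qquad
\mu_1(f)=c^{-1}E\bigl(Q(\hat S(f))\bigr).
\]
Like $\ell$, these functionals are nondecreasing and depend only on $f^+$. For
any such functional $\mu$ put
\[
\omega_j(\mu):=a^{-1}\sup_{f\in\cH_j}\bigl(\mu(f+a)-\mu(f)\bigr).
\]
If $f\le h$ both lie in $\cH_j$, then so do the functions $\min\set{f+ia,h}$,
$i\ge0$. Telescoping along them gives
\begin{equation}\label{telescope}
\mu(h)-\mu(f)\le\bigl(\norm{h-f}_\infty+a\bigr)\,\omega_j(\mu).
\end{equation}
Let $\bar\omega_i$ be defined as $\hat\omega_i$, with $\mu_i$ in place of
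$\hat\mu_i$. For $h\in\cH_j$ there is $f\in\cN_j$ with $f-a\le h$ and
$h+a\le f+2a$. Hence
\begin{equation}\label{netmodulus}
\omega_3(\mu_0)\le\bar\omega_0,\qquad\omega_2(\mu_1)\le\bar\omega_1.
\end{equation}

\begin{lemma}\label{lem:bias}
We have
\begin{align}
\sup_{f\in\cH_j}\abs{\mu_1(f)-\ell(f)}&\le Aa\bigl(1+\omega_j(\ell)\bigr),\qquad j\le3,\label{bias}\\
\omega_1(\ell)&\le A\bigl(1+\omega_2(\mu_1)\bigr).\label{reverse}
\end{align}
\end{lemma}

\begin{proof}
Put $\rho(f):=\sup_t(f(t)-Y_t)$, so that $\ell(f-y)=c^{-1}P(\rho(f)>y)$ for
$y\in\R$. We claim that every regular path satisfies, for $f\in\cH_4$ and $x>0$,
\begin{equation}\label{pathwise}
\rho(f)>x\quad\Longrightarrow\quad1-Q(S(f))\le A(a/x)^q.
\end{equation}
The function $f-\min\set{\bfY,5}$ has H\"older constant $10L$. Thus $\rho(f)>x$
implies $Y_t<f(t)$ on a closed subcube of $T$ of side
$\eps:=(x/(10L))^{1/\alpha}<1$. If $\eps w\ge1$, this cube contains at least the
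fraction $(\eps/2)^p\ge x^q/A$ of the grid. Then Lemma \ref{lem:poly} and
\eqref{budget} give the claim. If $\eps w<1$, then $x^q\le A/\abs G\le Aa^q$, and
the claim holds because $Q\ge0$.

Let $h\in\cH_j$. Note that $S(h)=0$ if $\rho(h)\le0$. Since
$(h-(i+1)a)^+\in\cH_j$, we have
\[
c^{-1}P\bigl(ia<\rho(h)\le(i+1)a\bigr)\le a\,\omega_j(\ell),\qquad i=0,1,\dots
\]
Splitting according to these events and using \eqref{pathwise}, $q>1$ and
$1/k\le a$, we get
\begin{align*}
0\le\ell(h)-c^{-1}E\bigl(Q(S(h))\bigr)
&\le\frac1k+a\,\omega_j(\ell)\Bigl(1+A\sum_{i\ge1}i^{-q}\Bigr)\\
&\le Aa\bigl(1+\omega_j(\ell)\bigr).
\end{align*}
For $f\in\cH_j$ take $h=(f-a)^+$. Then \eqref{sandwich} yields
\[
\ell(f-a)-Aa\bigl(1+\omega_j(\ell)\bigr)\le\mu_1(f)\le\ell(f+a),
\]
which implies \eqref{bias}.

Next choose an integer $i_0\le A$ such that the bound in \eqref{pathwise} is at
most $1/2$ for $x=i_0a$. We fix $a_0$ so that $(i_0+2)a_0\le1$. Let $f\in\cH_1$
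and consider a regular path with $-a<\rho(f)\le0$. By \eqref{sandwich} it has
$\hat S(f-a)=0$. As $\rho(f+(i_0+1)a)>i_0a$, it also has
$Q(\hat S(f+(i_0+2)a))\ge1/2$. Since $Q$ is increasing, all other paths
contribute nonnegatively to the increment of $\mu_1$, and so
\[
\ell(f+a)-\ell(f)\le\frac1k+2\bigl(\mu_1(f+(i_0+2)a)-\mu_1(f-a)\bigr).
\]
Now \eqref{reverse} follows from \eqref{telescope} with $j=2$.
\end{proof}

The test evaluates $\hat\mu_1$ only on the finite set
\[
\mathcal F:=\cN_1\cup\set{f+2a,\ (f-a)^+:\ f\in\cN_2}\subset\cH_3.
\]

\begin{lemma}\label{lem:noise}
For $n\ge n_0$, with conditional probability at least $1-n^{-3}$,
\begin{gather}
\hat\omega_0\le2\bar\omega_0+A,\qquad\bar\omega_0\le2\hat\omega_0+A,\label{noise0}\\
\max_{f\in\mathcal F}\abs{\hat\mu_1(f)-\mu_1(f)}\le Aa(1+\bar\omega_0).\label{noise1}
\end{gather}
\end{lemma}

\begin{proof}
For $f\in\cN_3$ the rv $g_0(N(f+2a))-g_0(N(f-a))$ takes values in $[0,1]$.
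Write $c\theta$ for its mean and $c\hat\theta$ for its sample mean. By
Bernstein's inequality, $|\hat\theta-\theta|\le\theta/2+Cx/k$ except with
probability $2e^{-x}$. Take $x=\log\abs{\cN_3}+5\log n$, which is at most $Aka$
by \eqref{budget}. This proves \eqref{noise0} outside an event of probability
$2n^{-5}$.

Let $f,h\in\cH_3$, and put $N^-:=N(\min\set{f,h})$, $N^+:=N(\max\set{f,h})$. If
$g(N(f))\ne g(N(h))$, then $N^-<N^+$ and $N^-<2r$. In that case
$g_0(N^+)-g_0(N^-)\ge4^{-r}$. From \eqref{telescope} and \eqref{netmodulus} we
conclude
\begin{equation}\label{variance}
E\bigl((g(N(f))-g(N(h)))^2\bigr)\le4\Gamma^2c\,\bigl(\norm{f-h}_\infty+a\bigr)\bar\omega_0 .
\end{equation}

Put $\eps_i:=3\cdot2^{-i}$ for $0\le i\le i_1$, where $i_1\le C\log n$ is the
last index with $\eps_i\ge a$. For $f\in\mathcal F$ let $f_i$ be a nearest point
in an $\eps_i$-net of $\cH_3$ of size at most $\exp(A\eps_i^{-q})$. We take
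$f_0:=0$ and $f_{i_1+1}:=f$. Note that $\hat\mu_1(0)=\mu_1(0)=0$.

We have $\norm{f_{i+1}-f_i}_\infty\le2\eps_i$, and there are at most
$\exp(A\eps_i^{-q})$ pairs $(f_i,f_{i+1})$. Put $x_i:=A\eps_i^{-q}+5\log n$. By
Bernstein's inequality and \eqref{variance}, outside an event of probability
$2n^{-5}$ all these pairs satisfy
\[
\bigl|(\hat\mu_1-\mu_1)(f_{i+1})-(\hat\mu_1-\mu_1)(f_i)\bigr|
\le C\Gamma\Bigl(\sqrt{\frac{\bar\omega_0\eps_ix_i}k}+\frac{x_i}k\Bigr).
\]
Because $q>1$, the sum of these bounds over $i\le i_1$ is at most
\[
A\Gamma(1+\bar\omega_0)\Bigl(\sqrt{\frac{a^{1-q}}k}+\sqrt{\frac{\log n}k}
+\frac{a^{-q}}k+\frac{\log^2n}k\Bigr).
\]
By \eqref{budget} this is at most $Aa(1+\bar\omega_0)$. The excluded events have
total probability at most $2(i_1+2)n^{-5}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
There are at most $n$ thresholds. With probability at least $1-1/n$, the
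conclusions of Lemmas \ref{lem:ranks} and \ref{lem:noise} therefore hold for all
thresholds that are not skipped. We work on this event. Lemma
\ref{lem:envelope}, \eqref{telescope}, \eqref{bias} and \eqref{noise1} give
\begin{equation}\label{total}
\bigl|\hat\Delta_c-\Delta_c(\bfU)\bigr|\le\sup_{0\le f\le1}\bigl|\hat\mu_1(f^\circ)-\ell(f)\bigr|
\le Aa\bigl(1+\bar\omega_0+\omega_1(\ell)\bigr).
\end{equation}

(i) Suppose \eqref{null}. Since $\ell_c(f)=4\ell_{4c}(f/4)$, we have
$\abs{\ell(f)-\norm f_D}\le Ca$ for $0\le f\le4$. Lemma \ref{lem:envelope} then
gives $\norm1_D\le A$. Consequently
\begin{equation}\label{lipschitz}
\abs{\ell(f)-\ell(h)}\le A\bigl(\norm{f-h}_\infty+a\bigr),\qquad0\le f,h\le4.
\end{equation}
In particular $\omega_1(\ell)\le\omega_3(\ell)\le A$, and \eqref{bias} with $j=3$
yields $\bar\omega_1\le A$.

To bound $\bar\omega_0$, keep each of the $m$ sites of a path independently with
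probability $1/2$, and call the resulting random set $\Theta$. It is independent
of the path, and
\[
c^{-1}E\bigl(1-(1-S(f)/2)^m\bigr)=E\bigl(\ell(f1_\Theta)\bigr).
\]
By \eqref{sandwich} and \eqref{lipschitz}, every $f\in\cN_3$ satisfies
\[
\mu_0(f+2a)-\mu_0(f-a)\le E\bigl(\ell((f+3a)1_\Theta)-\ell((f-2a)^+1_\Theta)\bigr)\le Aa.
\]
Hence $\bar\omega_0\le A$. Now \eqref{noise0} and \eqref{noise1} give
$\hat\omega_0\le A$ and $\hat\omega_1\le A$. Since $\Delta_c(\bfU)\le a$,
inequality \eqref{total} gives $\hat\Delta_c\le Aa$. With $A_1$ the largest of
these three constants, the test does not reject.

(ii) Suppose that the test does not reject, and let $c$ be a threshold that is
not skipped. Then $\bar\omega_0\le A$ by \eqref{noise0}. From \eqref{noise1} we
get $\bar\omega_1\le\hat\omega_1+A\le A$. By \eqref{netmodulus} and
\eqref{reverse} this implies $\omega_1(\ell)\le A$. So \eqref{total} yields
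$\Delta_c(\bfU)\le\hat\Delta_c+Aa\le Aa$. For a skipped threshold the bound
$\Delta_c(\bfU)\le Aa$ follows from Lemma \ref{lem:envelope}, since $a>a_0$. It
remains to take $A_2$ larger than both constants.

For the common grid, draw the $m$ sites of each path from that grid and put
$\Lambda=r=1$. As $2^{-p}m\le\abs G\le m$, the inequalities \eqref{budget} and
Lemma \ref{lem:ranks} remain valid, and so does the rest of the proof.
\end{proof}

\section{Optimality among all designs}\label{sec:lower}

An \emph{$m$-point design} is any rule that observes each of the $n$ paths at no
more than $m$ sites. The next path and the next site may be chosen at random and
may depend on all earlier observations. The value $m=\infty$ stands for
completely observed paths, with $\psi(k,\infty):=k^{-1/(1+q)}$.

\begin{theorem}\label{thm:lower}
Let $m\in\N\cup\set\infty$, $1/n\le c\le1/10$ and $Kc^\delta\le1$. For every
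$m$-point design and every test there are two processes with the same continuous
margins, whose copula processes $\bfU^0,\bfU^1$ have the following properties.
\begin{enumerate}
\item[(i)] Both satisfy $[\log(1-\bfU^i)]_\alpha\le1$, and hence \eqref{smooth}.
\item[(ii)] $\bfU^0$ satisfies \eqref{null}, and
$\Delta_c(\bfU^1)\ge\bigl(Kc^\delta+\psi(nc,m)\bigr)/C$.
\item[(iii)] The probability of rejecting under $\bfU^0$ and the probability of
not rejecting under $\bfU^1$ add up to at least $1/2$.
\end{enumerate}
The margins do not depend on the test. If all paths are observed at the same $m$
deterministic sites, then the same holds with $\Lambda$ replaced by $1$.
\end{theorem}

\begin{proof}
It suffices to obtain each of the terms $k^{-1/(1+q)}$, $(m\Lambda)^{-1/q}$ and
$Kc^\delta$ separately. We use Example \ref{ex:planted} with
$w=\lceil(5M)^{1/p}\rceil$, so that
\[
M^{-1/q}/C\le b\le M^{-1/q}/2.
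\]

\emph{Reduction of the design.} Put $m':=\min\set{m,M}$. Suppose that we are
given, for each path, the rv $\xi,i_1,i_2,\eps_1,\eps_2$ and a vector $\bm B$ of
$m'$ indicators that are independent Bernoulli$(x)$ given $x$. Any $m$-point
design can be simulated from these data, without knowing which model holds.
Whenever the design visits a new cube of the block on some path, use the next
unused indicator of that path to decide whether the cube belongs to $\Xi$. This
produces the correct distribution, because the cubes of the block are
independent Bernoulli$(x)$ given $x$. We may therefore restrict attention to
tests based on these data.

Let $P_\pm$ be the probability function of $\bm B$ when $x$ follows $\nu_\pm$.
Put $h:=(P_+-P_-)/(P_++P_-)$, with $0/0:=0$. Under $\bfU^0$ the vector $\bm B$
follows $(P_++P_-)/2$ and is independent of $\xi$ and the tags. Thus
\[
\theta:=E_0\bigl(h(\bm B)^2\bigr)\le\frac12\sum\abs{P_+-P_-}\le1.
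\]

\emph{The second moment.} For one path, the likelihood ratio of $\bfU^\sigma$
with respect to $\bfU^0$ is
\[
1+1_{(v,v+b)}(\xi)\,\eps_1\eps_2\sigma_{i_1}\sigma_{i_2}\,h(\bm B).
\]
Let $\mathcal L$ be the likelihood ratio of the $n$ paths, averaged over a
uniform $\sigma$. Let $\sigma'$ be an independent copy of $\sigma$. Denote by
$O_1$ and $O_2$ the averages of $\sigma_i\sigma_i'$ over $i\le M$ and over $i>M$.
They are independent means of $M$ uniform signs. Put
\[
\lambda:=\frac{n\theta}M\,P(v<\xi<v+b)\le\frac{kb\theta}M.
\]
If $\lambda<1$, and $V$ is an independent standard normal rv, then
\begin{align*}
E_0(\mathcal L^2)&=E\bigl((1+\lambda MO_1O_2/n)^n\bigr)
\le E\bigl(e^{\lambda MO_1O_2}\bigr)\le E\bigl(e^{\lambda^2MO_2^2/2}\bigr)\\
&=E\bigl(e^{\lambda\sqrt MO_2V}\bigr)\le E\bigl(e^{\lambda^2V^2/2}\bigr)=(1-\lambda^2)^{-1/2}.
\end{align*}
Suppose that
\begin{equation}\label{hidden}
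k\theta\le M^{1+1/q}.
\end{equation}
Then $\lambda\le1/2$ and $E_0\abs{\mathcal L-1}\le1$. The total variation
distance between the two hypotheses, with $\sigma$ uniform, is therefore at most
$1/2$. Hence (iii) holds with $\bfU^1=\bfU^\sigma$ for some $\sigma$. By
\eqref{separation}, $\Delta_c(\bfU^1)\ge M^{-1/q}/C$.

\emph{The term $k^{-1/(1+q)}$.} Choose $R=s=1$ and
$M=\max\{12,\lceil k^{q/(1+q)}\rceil\}$. Then \eqref{hidden} holds because
$\theta\le1$.

\emph{The term $(m\Lambda)^{-1/q}$.} For $m<\infty$ choose
\[
R=\min\bigl\{m,\lceil\log_2(e+km^{-1-1/q})\rceil\bigr\}\le3\Lambda,\qquad
s=\frac R{12m},\qquad M=144mR.
\]
Given $x$, the probability of each value of $\bm B$ is a polynomial in $x$.
Summed over all values, the moduli of the coefficients of $x^j$ equal
$2^j\binom mj$. The moments of $\nu_+$ and $\nu_-$ agree up to order $R$, and
those of order $j$ differ by at most $s^j$. Hence $\theta=0$ if $R=m$. Otherwise
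\[
\theta\le\sum_{j>R}\binom mj(2s)^j\le\sum_{j>R}\Bigl(\frac{2ems}j\Bigr)^j
\le2^{-R}\le\frac{m^{1+1/q}}k.
\]
In both cases \eqref{hidden} holds, and $M\le432m\Lambda$.

\emph{The term $Kc^\delta$.} At this order the two hypotheses overlap. Take
$M=12$, $R=s=1$ and $\pi'=(1-u)\pi+u\pi_\sigma$ with $u:=K(c/5)^\delta/5$. By
Lemma \ref{lem:embed}, the resulting process satisfies both \eqref{null} and
$\Delta_c\ge ub/96$. Use it as $\bfU^0$ and as $\bfU^1$.

\emph{Common sites.} Take $w=\lceil(m+60)^{1/p}\rceil$, $M=12$ and $R=s=1$. At
least $60$ cubes contain none of the $m$ sites. Use these as the tags and the
block. Every observation on a path then equals its $\xi$, under $\bfU^0$ as well
as under $\bfU^\sigma$. On the other hand
$\Delta_c(\bfU^\sigma)\ge b/96\ge m^{-1/q}/C$.
\end{proof}

\begin{rem}\upshape
For complete paths and fixed $K>0$, the separation is smallest when $c$ is of
order $n^{-1/(1+\delta+\delta q)}$. It then has the order
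\[
n^{-\delta/(1+\delta+\delta p/\alpha)}.
\]
This is slower than the rate $n^{-\delta/(1+2\delta)}$ at which the stable tail
dependence function of a bivariate distribution can be estimated \citep{dh98}.
\end{rem}

\begin{rem}\upshape
The two theorems also show how much the $m$-dimensional margins reveal about the
generalized Pareto property. Suppose that $\bfU$ has the same $m$-dimensional
margins as a GPCP, and that both satisfy \eqref{smooth} for all $n$. The test
cannot distinguish between them. Letting $n\to\infty$ in Theorem
\ref{thm:upper} with $K=0$ thus gives
\[
\Delta_c(\bfU)\le A_2\,m^{-2\alpha/p}
\]
for every rational $c\le1/10$. Example \ref{ex:planted} with $R=m$, $s=1/12$ and
$M=144m^2$ shows that this order is attained.
\end{rem}

\begin{rem}\upshape
The boundary case $p=\alpha=1$ is not covered, and the test uses the constants
$K$, $\delta$, $\alpha$, $L$ of the hypothesis. Its purpose is to identify the
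exact rate. The constants $A_1,A_2$ are not optimized, and the nets $\cN_j$ are
exponentially large. We do not claim that the rate \eqref{rate} can be attained
in polynomial time.
\end{rem}

\end{document}
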